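# A Short Proof of the $O(n^2(m+n\log n)\log n)$ Bound for Min-Cost Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Galil and Tardos showed that a minimum-cost flow in a network with $n$ vertices, $m=O(n^2)$ edges and arbitrary real data can be found with $O(n^2(m+n\log n)\log n)$ arithmetic operations. We give a short proof of this theorem. The same proof yields Orlin's later bound $O((m'+n)(m+n\log n)\log n)$, where $m'$ is the number of edges whose upper and lower capacities are both finite.

The algorithm repeatedly shifts the origin along a spanning tree, rounds the capacities, and solves the rounded problem by scaling. The new ingredient is the tree: apart from edges without constraints, it uses only artificial edges at a single vertex. With this choice only $O(m'+n)$ numbers ever occur as shifted capacities, and each of them is rounded to a nonzero value in at most two iterations.

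## 1. Introduction

In the minimum-cost flow problem one looks for the cheapest among the maximum flows of a network. A return edge that must carry the maximum flow value turns this into a problem about circulations. We work with that form, in the notation of Galil and Tardos [GT].

An instance $P(f,g,d)$ consists of a directed graph $G=(V,E)$, *lower capacities* $f\in(R\cup\{-\infty\})^E$, *upper capacities* $g\in(R\cup\{+\infty\})^E$ with $f\le g$, and *costs* $d\in R^E$. A *circulation* is a vector $x\in R^E$ whose inflow equals its outflow at every vertex. It is *feasible* if $f\le x\le g$, and *optimal* if in addition it minimizes $dx$ among feasible circulations.

Each finite capacity is a *constraint*, and to *delete* a constraint is to make that capacity infinite. An edge is *two-sided* if it has two constraints and *free* if it has none. The graph has $n\ge2$ vertices and $m$ edges, of which $m'$ are two-sided. As in [GT], we assume $m=O(n^2)$.

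An algorithm for this problem is *strongly polynomial* if the number of its arithmetic operations and comparisons is polynomial in $m$ and $n$ and if, on rational input, all the numbers it computes have polynomial size. We write $S(m,n)=m+n\log n$, the order of the time needed for one shortest path computation with nonnegative lengths.

The scaling method of Edmonds and Karp [EK], the *EK-algorithm*, is polynomial, but its running time depends on the magnitude of the data. So do the bounds of the recent almost-linear time algorithms such as [CKL]. Tardos [Ts] found the first strongly polynomial algorithm. Fujishige [F] obtained the bound $O(m^2S(m,n)\log n)$ with a dual form of her method, and Galil and Tardos improved it to $O(n^2S(m,n)\log n)$. Orlin [O1] then proved the bound $O((m'+n)S(m,n)\log n)$. We give a new proof of Orlin's bound, and hence of the theorem of Galil and Tardos.

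An iteration in [F] and [GT] goes as follows. Choose a spanning tree, and a circulation $x'$ that equals a capacity on every constrained edge outside the tree. Subtract $x'$ from all capacities, so that $x'$ becomes the origin. Scale the capacities, round them to integers, and apply the EK-algorithm. Finally, delete the constraints that are far from tight at the solution. The work depends on how many capacities are rounded to nonzero values.

This number is hard to control, because one deletion can change $x'$, and with it the shifted capacities, along a whole path of the tree. Galil and Tardos control it with a maximum weight tree, a rounding precision chosen anew in each iteration, and a case analysis of a quadratic measure of progress.

We remove the long paths instead. Our tree consists of free edges, which have no constraints to shift, and of artificial edges at one added vertex. A path in this tree has at most two constrained edges, so a deletion creates at most two new shifted capacities. Moreover, at a fixed precision of $O(\log n)$ bits, the largest shifted capacity drops below the current rounding unit within two iterations. Hence each shifted capacity is paid for at most twice. These two observations, Lemmas 5.2 and 5.3, are the whole analysis.

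The simplest earlier proof that we know is Orlin's. It is presented in [AMO] and [KV] and has been formalized in [AA]. It first passes to an uncapacitated network with up to $n+m$ vertices, and needs a separate argument to keep the cost of a shortest path computation there at $O(S(m,n))$. (Vygen's dual variant [V] avoids this transformation.) It then works inside the scaling method. Edges with large flow are contracted, or collected in a forest, while the flow is being built. A second rule lowers the scale when halving is too slow. The augmentations are then counted across both kinds of events. Our proof needs none of these steps. The graph stays fixed, no flow is carried from one iteration to the next, and the scaling method is an ordinary subroutine. In exchange we keep a proximity lemma and a final maximum flow computation, both of which also occur in [GT].

Most of our ingredients are borrowed. The framework and the proximity lemma are due to Tardos and Fujishige. Rounding toward zero, charging the EK-algorithm only for nonzero capacities, and using an added vertex to keep the rounded problems feasible come from [GT]. Charging the work to components of edges with large flow is Orlin's idea [O1]. Arguments in which each item matters in only a few rounds appear in the maximum flow algorithms of [O2] and [DOSV]. What we add is the choice of the tree and the resulting short analysis.

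Section 2 collects the tools and Section 3 states the algorithm. Section 4 shows that it is correct and Section 5 bounds its running time. The Appendix proves the version of the EK-algorithm that we use.

## 2. Preliminaries

A *potential* is a function $p:V\to R$. For an edge $e=uv$ put $d_p(e)=d(e)+p(u)-p(v)$. Then $d_px=dx$ for every circulation $x$. Let $I_p(e)$ be the set of real numbers $t$ with $f(e)\le t\le g(e)$ such that

$$d_p(e)>0\Rightarrow t=f(e)\qquad\text{and}\qquad d_p(e)<0\Rightarrow t=g(e).$$

We call $p$ *admissible* if no $I_p(e)$ is empty. This means that $d_p(e)\le0$ whenever $f(e)=-\infty$, and $d_p(e)\ge 0$ whenever $g(e)=+\infty$. It does not depend on the values of the finite capacities. A circulation $x$ and a potential $p$ form an *optimal pair* if

$$x(e)\in I_p(e)\quad\text{for every edge } e. \tag{$*$}$$

Let $x$ be any vector with $f\le x\le g$. For each edge $e=uv$, the *residual graph* of $x$ has an arc $uv$ of length $d(e)$ if $x(e)<g(e)$, and an arc $vu$ of length $-d(e)$ if $x(e)>f(e)$. The *reduced lengths* of these arcs are $d_p(e)$ and $-d_p(e)$. Condition $(*)$ says exactly that all reduced lengths are nonnegative.

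**Lemma 2.1.** (a) For a feasible circulation $x$ the following are equivalent: $x$ is optimal; its residual graph has no negative cycle; $x$ belongs to an optimal pair.

(b) If $(y,p)$ is an optimal pair and $x$ is optimal, then $(x,p)$ is an optimal pair.

**Proof:** Part (a) is the classical optimality criterion [FF], [AMO]. Part (b) holds because $0=dx-dy=\sum_e d_p(e)(x(e)-y(e))$ is a sum of nonnegative terms. ∎

We work in an extension $G'=(V',E')$ of $G$. It has one new vertex $s$ and *artificial* edges $sv$ and $vs$ for all $v\in V$. Each artificial edge has lower capacity $0$, upper capacity $+\infty$ and cost $C=\sum_{e\in E}|d(e)|$. We keep the names $f,g,d$ for the extended data, and put

$$N=|E'|=m+2n,\qquad K=2^\ell=\text{the least power of 2 greater than }N^4 .$$

Thus $\ell=O(\log n)$.

We use three standard subroutines on $G$ and $G'$. Each performs only additions, subtractions and comparisons on the data.

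- Shortest paths from one source, with nonnegative lengths, can be found in time $O(S(m,n))$ [FT].
- With arbitrary lengths, the Bellman–Ford method finds the distances from a source or a negative cycle in time $O(nN)$ (see [AMO]).
- One maximum flow computation finds a feasible circulation or shows that there is none [FF]. It takes time $O(nN\log n)$ [ST].

The next lemma tells us which constraints may be deleted. It is a form of the proximity lemma of [F] (see also [CGST]), and we prove it by the usual level set argument.

**Lemma 2.2.** Let $(x,p)$ and $(\bar x,\bar p)$ be optimal pairs of two problems $P(f,g,d)$ and $P(\bar f,\bar g,d)$ on a graph with $N$ edges. Suppose that corresponding capacities are both infinite or differ by less than 1. Then for every edge $e$,

$$d_p(e)>0\Rightarrow\bar x(e)-\bar f(e)<N\qquad\text{and}\qquad d_p(e)<0\Rightarrow\bar g(e)-\bar x(e)<N .$$

**Proof:** We may reverse any edge if we negate its cost and its flows, and exchange and negate its capacities. So it is enough to prove the first implication.

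Let $e=uv$ and $d_p(e)>0$. If $d_{\bar p}(e)>0$, then $\bar x(e)=\bar f(e)$ and we are done. Otherwise $q=p-\bar p$ satisfies $q(u)>q(v)$, so $e$ leaves the set $U=\{w:q(w)\ge q(u)\}$. Reverse all edges that enter $U$. Now every edge $c$ of the cut leaves $U$ and satisfies $d_p(c)>d_{\bar p}(c)$. Hence $d_p(c)>0$ or $d_{\bar p}(c)<0$, and accordingly

$$x(c)=f(c)<\bar f(c)+1\le\bar x(c)+1\qquad\text{or}\qquad x(c)\le g(c)<\bar g(c)+1=\bar x(c)+1 .$$

The numbers $x(c)-\bar x(c)$ are therefore less than 1, and their sum over the cut is zero. It follows that $\bar x(e)-x(e)\le N-1$. Since $x(e)=f(e)<\bar f(e)+1$, we get $\bar x(e)-\bar f(e)<N$. ∎

Let $[t]$ denote $t$ rounded toward zero, with $[\pm\infty]=\pm\infty$. Vectors are rounded componentwise. The following lemma describes the EK-algorithm and is proved in the Appendix.

**Lemma 2.3.** Let $f\le g$ be any capacities on $G'$ with $g=+\infty$ on the artificial edges, and let an admissible potential be given. Let $M>0$ be the largest absolute value of a finite capacity, and suppose that $k$ edges have a finite capacity of absolute value at least $M/K$. Then an optimal pair $(\bar x,\bar p)$ of $P([Kf/M],[Kg/M],d)$, with $\bar x$ integral, can be found with $O(k\ell\,S(m,n))$ additions, subtractions and comparisons. This includes computing the rounded capacities.

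## 3. The algorithm

The algorithm maintains capacities $f',g'$ on $G'$, obtained from $f,g$ by deleting constraints, and a potential $p$. The following terms refer to the current $f'$ and $g'$.

The *anchor* $a(e)$ of an edge is $f'(e)$ if this is finite, otherwise $g'(e)$ if this is finite, and otherwise $0$. A *block* is the vertex set of a connected component of the undirected graph formed by $V'$ and the free edges. A block is *outer* if it does not contain $s$.

**Step 0** (initialization):

- If the given problem on $G$ has no feasible circulation, report this and STOP.
- Form a graph $H$ on $V'$. For each $e=uv\in E'$ it has an arc $uv$ of length $d(e)$ if $g(e)=+\infty$, and an arc $vu$ of length $-d(e)$ if $f(e)=-\infty$. If $H$ has a negative cycle, report that the cost is unbounded and STOP.
- Let $p(v)$ be the distance from $s$ to $v$ in $H$. Put $f'=f$ and $g'=g$.

**Step 1** (choosing the origin; an iteration starts here):

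- For each outer block $B$ choose one artificial edge $sv$ with $v\in B$, the *stem* of $B$. The stems, together with a spanning tree of free edges in each block, form a spanning tree $T$ of $G'$.
- Let $x'$ be the circulation that agrees with $a$ outside $T$. Put $f''=f'-x'$ and $g''=g'-x'$.
- If all finite values of $f''$ and $g''$ are zero, put $M=0$ and go to Step 4. Otherwise let $M$ be the largest of their absolute values.

**Step 2** (solving the rounded problem):

- Let $\bar f=[Kf''/M]$ and $\bar g=[Kg''/M]$. Apply Lemma 2.3 to $f''$, $g''$ and $p$ to find an optimal pair $(\bar x,\bar p)$ of $P(\bar f,\bar g,d)$ with $\bar x$ integral.

**Step 3** (deleting constraints):

- For each $e\in E'$, put $f'(e)=-\infty$ if $\bar x(e)-\bar f(e)\ge N$, and put $g'(e)=+\infty$ if $\bar g(e)-\bar x(e)\ge N$.
- Replace $p$ by $\bar p$ and return to Step 1.

**Step 4** (recovering the circulation):

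- By a maximum flow computation, find and output a feasible circulation $x$ of the given problem on $G$ such that $x(e)=f(e)$ whenever $d_p(e)>0$, and $x(e)=g(e)$ whenever $d_p(e)<0$.

## 4. Validity

**Lemma 4.1.** If Step 0 stops, its report is correct. Otherwise $p$ is admissible, and $P(f,g,d)$ on $G'$ has an optimal pair $(x^*,p^*)$ in which $x^*$ is zero on the artificial edges.

**Proof:** We may assume that the given problem is feasible. A simple cycle through $s$ that traverses its two artificial edges forward has length at least $2C-C\ge0$. So a negative simple cycle of $H$ avoids $s$. Any amount of flow can be sent around it, and the cost is unbounded.

If $H$ has no negative cycle, the triangle inequality for distances shows that $p$ is admissible. Then each term of $dx=\sum_e d_p(e)x(e)$ is bounded below over the feasible circulations, so the linear program on $G$ has an optimal solution $x^*$. Extend it by zero to $G'$. Its residual graph has no negative cycle that avoids $s$, by Lemma 2.1(a), and no negative simple cycle through $s$, by the estimate above. Lemma 2.1(a) now gives $p^*$. ∎

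Fix such a pair $(x^*,p^*)$ for the rest of this section.

**Lemma 4.2.** At the start of every iteration, $(x^*,p^*)$ is an optimal pair of $P(f',g',d)$, and $p$ is admissible for this problem.

**Proof:** Lemma 4.1 covers the first iteration. Suppose that the claim holds at the start of an iteration that reaches Step 2. Then $p$ is admissible for $f''$ and $g''$ as well, so Step 2 can be carried out.

The circulation $K(x^*-x')/M$ and the potential $p^*$ form an optimal pair of $P(Kf''/M,Kg''/M,d)$. Compare this pair with $(\bar x,\bar p)$. By Lemma 2.2, Step 3 deletes $f'(e)$ only if $d_{p^*}(e)\le0$, and deletes $g'(e)$ only if $d_{p^*}(e)\ge0$. So $(x^*,p^*)$ remains an optimal pair. The same sign conditions hold for $\bar p$, because the deleted constraints are not tight at $\bar x$. So $\bar p$, which is admissible before the deletions, is admissible after them. ∎

**Theorem 4.3.** *If the algorithm reaches Step 4, then the circulation sought there exists, and the output is optimal.*

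**Proof:** As $M=0$, every finite capacity $f'(e)$ or $g'(e)$ equals $x'(e)$. Since $p$ is admissible, $(x',p)$ is an optimal pair of $P(f',g',d)$. By Lemmas 4.2 and 2.1, so is $(x^*,p)$. The finite values of $f'$ and $g'$ are the original ones, so the restriction of $x^*$ to $E$ meets the requirements of Step 4. Any circulation that meets them satisfies $(*)$ for the given problem, and is optimal by Lemma 2.1(a). ∎

## 5. Running time

For a block $B$, let $b(B)$ be the sum of the anchors of the edges leaving $B$ minus the sum of the anchors of the edges entering $B$. For the analysis we keep a *list*. It has an entry $g(e)-f(e)$ for each edge $e$ that is currently two-sided, and an entry $|b(B)|$ for each outer block $B$.

**Lemma 5.1.** In Step 1, the absolute values of the nonzero finite capacities in $f''$ and $g''$ are exactly the nonzero entries of the list.

**Proof:** An edge $e$ outside $T$ has $x'(e)=a(e)$. If it has one constraint, that capacity is shifted to $0$. If it has two, they are shifted to $0$ and $g(e)-f(e)$.

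An edge of $T$ is free or is the stem of an outer block $B$. A stem joins two different blocks, so it is not free, and its capacities are still $0$ and $+\infty$. It enters $B$, and it is the only edge of $T$ with exactly one end in $B$. The net flow of $x'$ out of $B$ is zero, so $x'$ equals $b(B)$ on the stem. Its lower capacity is thus shifted to $-b(B)$. ∎

**Lemma 5.2.** At most $3m'+2n$ entries are ever written on the list, if an entry whose value changes is counted as erased and written anew.

**Proof:** The list starts with at most $m'+n$ entries. Consider the deletions one at a time.

Suppose that a two-sided edge $e$ loses a constraint. The blocks stay the same, and no anchor other than $a(e)$ changes. The entry of $e$ is erased, and at most two entries are rewritten, those of the blocks containing its ends. This happens at most $m'$ times.

Suppose that an edge loses its last constraint. If its ends lie in one block, the list does not change. Otherwise two blocks merge, and the only entry that may be written is that of their union. This happens at most $n$ times. ∎

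Let $M_i$ be the value of $M$ in iteration $i$. By Lemma 5.1, no entry on the list at the start of that iteration exceeds $M_i$. If $M_i>0$, call such an entry *large* in iteration $i$ if it is at least $M_i/K$.

**Lemma 5.3.** Each entry is large in at most two iterations.

**Proof:** Let $M_i>0$. We first show that $M_{i+1}\le N^2M_i/K$. Put $\epsilon=M_i/K$, and consider the circulation $y=x'+\epsilon\bar x$ of iteration $i$. If the constraint $f'(e)$ survives Step 3, then $0\le\bar x(e)-\bar f(e)\le N-1$ by integrality, so

$$|y(e)-f'(e)|=\epsilon\,|\bar x(e)-f''(e)/\epsilon|<N\epsilon .$$

In the same way, a surviving constraint $g'(e)$ is within $N\epsilon$ of $y(e)$.

Now consider the list at the start of iteration $i+1$. The entry of a two-sided edge is at most $2N\epsilon\le N^2\epsilon$. An edge with exactly one end in a block $B$ is not free, so its anchor is within $N\epsilon$ of its value in $y$. The net flow of $y$ out of $B$ is zero, and therefore $|b(B)|\le N^2\epsilon$. By Lemma 5.1, $M_{i+1}\le N^2\epsilon$, as claimed.

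Since $K>N^4$, it follows that $M_j<M_i/K$ for every iteration $j\ge i+2$. An entry that is large in iteration $i$ thus cannot be on the list in any such iteration. ∎

**Theorem 5.4.** *Let $m=O(n^2)$. For arbitrary real costs and real or infinite capacities, the algorithm finds an optimal circulation, or correctly reports that the problem is infeasible or unbounded. It is strongly polynomial, and uses*

$$O\big((m'+n)(m+n\log n)\log n\big)$$

*additions, subtractions and comparisons. In particular, it uses $O(n^2(m+n\log n)\log n)$ arithmetic operations.*

**Proof:** For each iteration $i$ that reaches Step 2, let $k_i$ be the number of large entries. By Lemmas 5.2 and 5.3,

$$\sum_i k_i\le 6m'+4n .$$

By Lemma 5.1, $k_i$ is the number $k$ in Lemma 2.3, and it is at least 1. So the algorithm terminates. Its answer is correct by Lemma 4.1 and Theorem 4.3.

By Lemma 2.3, all executions of Step 2 together take time $O((m'+n)S(m,n)\log n)$. Steps 1 and 3 are executed $O(m'+n)$ times and take time $O(N)$ each, since $T$ is found by a graph search and $x'$ is computed from the leaves of $T$ inward. Steps 0 and 4 need two maximum flow computations and one run of the Bellman–Ford method, in time $O(nN\log n)$. As $N=O(S(m,n))$, the bound follows.

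Finally, write rational input data over a common denominator. An addition or subtraction lengthens the longest numerator by at most one bit, so all numbers have polynomial size. ∎

## 6. Appendix

We prove Lemma 2.3. The method is that of Edmonds and Karp [EK], with the rounding used in [GT].

For $j=-1,0,\dots,\ell$ let $P_j=P([2^jf/M],[2^jg/M],d)$. Binary long division by $M$ yields the capacities of these problems in turn, with $O(N)$ additions, subtractions and comparisons for each $j$. All finite capacities of $P_{-1}$ are zero, so the zero circulation and the given admissible potential form an optimal pair of $P_{-1}$.

Suppose that $(x,p)$ is an optimal pair of $P_{j-1}$ with $x$ integral. Double $x$ and all the capacities. The pair remains optimal. Since $|[2t]-2[t]|\le1$, every finite capacity is now within 1 of its value in $P_j$. The two can differ only on the $k$ edges named in the lemma, because the finite capacities of all other edges are zero in every $P_j$. We give these $k$ edges their capacities in $P_j$ one edge at a time, and each time we restore an optimal pair as follows.

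Let $e$ be the edge. The finite endpoints of $I_p(e)$ are integers and have moved by at most 1. If $x(e)$ is still in $I_p(e)$, there is nothing to do. Otherwise change $x(e)$ by 1 to bring it into $I_p(e)$. Now $(*)$ holds, but, unless $e$ is a loop, one end $u$ of $e$ has a surplus of one unit and the other end $v$ has a deficit of one unit.

All vertices can be reached from $u$ in the residual graph, by way of the artificial edges. By $(*)$ the reduced lengths are nonnegative, and they define the same shortest paths as the lengths themselves. So shortest paths from $u$ can be found in time $O(S(m,n))$. For every vertex $w$, replace $p(w)$ by the length of a shortest path from $u$ to $w$. The new reduced lengths are again nonnegative, so $(*)$ still holds, and they are zero along a shortest path from $u$ to $v$.

Send one unit of flow along this path. By integrality no capacity is violated, and since $d_p=0$ on the path, $(*)$ is preserved. Now $x$ is an integral circulation again, and $(x,p)$ is an optimal pair.

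We reach an optimal pair of $P_\ell$ after at most $k(\ell+1)$ shortest path computations and $O(N\ell)$ other operations. Since $k\ge1$, this proves the lemma. ∎

## Conclusion

The rounding framework of Tardos and Fujishige attains the bound of Galil and Tardos, and also that of Orlin, once the origin is chosen along artificial edges. With this choice a fixed precision suffices, and the running time follows from counting the entries of one list.
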